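\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dk}{\mathrm{d}_{\mathrm{K}}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The Asymptotic Threshold of the Averaging Bound\\ for the Kendall-$\tau$ Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
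Jany and Ravagnani proved that, for $n>t\ge 3$, a code of at least $n!/t!$
permutations of length $n$ has minimum Kendall-$\tau$ distance at most
$\binom t2$. For all $n\ge t+2$ we lower this threshold to
$t^2/4-t^{3/2}/6+O(t)$. Neither coefficient can be improved: the bound is
attained up to $O(t\log^5t)$ when $n=t+2$ is a power of $4$. For every fixed
value of $n-t\ge2$, we show that the largest minimum distance of such a code is
$n^2/4-\Theta(n^{3/2})$. The upper bounds adapt the polynomial method for
spherical codes. The lower bounds come from a randomized conversion of binary
codes into permutation codes of the same length.
\end{abstract}

\bigskip

\section{Introduction}

The Kendall-$\tau$ distance between two rankings of $n$ objects is the number of
pairs that they order differently. It is the standard error measure in rank
modulation, where data are stored in the relative charge levels of flash memory
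cells~\cite{JSB,BM}. The basic coding problem is to determine how many
permutations can be chosen with all pairwise distances above a given value.

Sphere-packing, Singleton-type and Gilbert--Varshamov bounds for this problem are
given in~\cite{JSB,BM}, a code-anticode bound in~\cite{BE}, and a Plotkin-type
bound in~\cite{WZYG}. Semidefinite, representation-theoretic and spectral
methods give improvements for particular parameters~\cite{LH,ABJ,AJMR}.
Constructions from codes in the Hamming metric can be found in~\cite{MBZ}.

Our starting point is the work of Jany and Ravagnani~\cite{JR}. Their averaging
bound states that a code of minimum distance greater than $\binom t2$ has at most
$n!/t!$ codewords. Their main theorem states that the codes attaining it, called
$t$-balanced, do not exist for $t\ge3$. Write $D(n,t)$ for the largest minimum
distance of a code of length $n$ with at least $n!/t!$ codewords. The two results
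together say that $D(n,t)\le\binom t2$ for $n>t\ge3$. Averaging can also be
combined with the Plotkin-type bound, which gives $D(n,t)\le(t+1)^2/4$. For fixed
$n-t\ge2$, the bounds known to us place $n^2/4-D(n,t)$ somewhere between order
$n$ and order $n^{3/2}\sqrt{\log n}$.

In this paper we close this gap. In Section~\ref{sec:bound} we prove a new bound
on the cardinality of a code, and deduce that
\[
D(n,t)\le\frac{(t+1)(t+3)}4-\frac{(t+3)\sqrt{t+1}}6
\qquad\text{for all } t\ge2 \text{ and } n\ge t+2 .
\]
In Section~\ref{sec:exist} we convert binary codes into permutation codes.
Starting from Kerdock codes, we obtain
\[
D(t+2,t)=\frac{t^2}4-\frac{t^{3/2}}6+O(t\log^5t)
\qquad\text{when } t+2 \text{ is a power of } 4,
\]
so the first two terms of the threshold are best possible. We also show that
$n^2/4-D(n,t)$ has order exactly $n^{3/2}$ for every fixed $n-t\ge2$, and we
determine it within a factor $O(\sqrt{\log n})$ for all $2\le t\le n-2$. The gain
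over earlier bounds concerns distances close to half the diameter of the space.
When $n$ is much larger than $t$, the sphere-packing bound remains stronger.

\section{Codes and Bounds for the Kendall-$\tau$ Metric}

This section fixes the terminology and collects the earlier bounds that we use.

\begin{notation}
We let $[n]=\{1,\dots,n\}$ and write $\sigma\in\mbS_n$ as the list
$[\sigma(1)\,\cdots\,\sigma(n)]$. Thus $\sigma^{-1}(i)$ is the position of the
symbol $i$. The standard inner product is $\langle\cdot,\cdot\rangle$, and $\log$
is the natural logarithm. Implied constants are absolute unless we say otherwise.
\end{notation}

\begin{definition}
The \emph{Kendall-$\tau$ distance} $\dk(\sigma,\pi)$ is the number of pairs of
symbols that occur in opposite orders in $\sigma$ and $\pi$. A \emph{code} of
length $n$ is a set $\mC\subseteq\mbS_n$ with at least two elements, and
$\dk(\mC)$ is the least distance between two of them. For $n>t\ge2$ we put
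\[
D(n,t)=\max\{\dk(\mC)\,:\,\mC\subseteq\mbS_n,\ |\mC|\ge n!/t!\}.
\]
\end{definition}

Counting the pairs on which two permutations agree and disagree gives
\begin{equation}\label{eq:sign}
\binom n2-2\dk(\sigma,\pi)
=\sum_{i<j}\sgn\big(\sigma^{-1}(i)-\sigma^{-1}(j)\big)\,
\sgn\big(\pi^{-1}(i)-\pi^{-1}(j)\big).
\end{equation}
Reversing the list $\sigma$ turns $\dk(\sigma,\pi)$ into
$\binom n2-\dk(\sigma,\pi)$. The following three bounds are known, and we recall
the reason for each.

\begin{itemize}
\item[(i)] \textbf{Averaging}; see~\cite{JSB,JR}. If $\mC\subseteq\mbS_n$ is a
code and $m\le n$, then $\mbS_m$ contains at least $|\mC|\,m!/n!$ permutations at
pairwise distance at least $\dk(\mC)$. Indeed, that many codewords share their
last $n-m$ entries, and deleting these entries and relabeling preserves their
distances. Hence
\begin{equation}\label{eq:mono}
D(n,t)\le D(m,t)\qquad\text{for } t<m\le n.
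\end{equation}

\item[(ii)] \textbf{Plotkin-type bound}; see~\cite{WZYG}. The sum
of~\eqref{eq:sign} over all $\sigma,\pi\in\mC$ is a sum of squares. Therefore
$d=\dk(\mC)$ satisfies $2d-\binom n2\le 2d/|\mC|$. Using this in length $t+1$,
together with~\eqref{eq:mono}, we get
\begin{equation}\label{eq:plotkin}
D(n,t)\le\frac{(t+1)^2}4\qquad\text{for } n>t\ge2.
\end{equation}

\item[(iii)] \textbf{Gilbert--Varshamov bound}; see~\cite{JSB,BM}. The distance
from a fixed permutation to a uniformly random one is a sum of independent
variables, uniform on $\{0,\dots,i-1\}$ for $i\in[n]$. By Hoeffding's inequality,
for $x\ge0$ a ball of radius $\frac12\binom n2-x$ has at most
$n!\,e^{-6x^2/n^3}$ elements. Since $n!/t!\le n^{n-t}$, a greedy choice of
codewords gives
\begin{equation}\label{eq:gv}
D(n,t)\ge\frac12\binom n2-n^{3/2}\sqrt{\frac{(n-t)\log n}6}.
\end{equation}
\end{itemize}

\section{A Sharper Averaging Bound}\label{sec:bound}

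By~\eqref{eq:sign}, a code in $\mbS_n$ is a binary code of length $\binom n2$. We
exploit the fact that about two thirds of the squared norm of each codeword lies
in a fixed subspace of dimension $n-1$. This is the classical projection of
Kendall's correlation coefficient onto Spearman's; see~\cite{HS}.

\begin{notation}
A symmetric function $K:\mbS_n\times\mbS_n\to\RR$ is a \emph{positive kernel} if
it is a positive semidefinite matrix. Sums and entrywise products of positive
kernels are positive, and a positive kernel has nonnegative sum over
$\mC\times\mC$ for every $\mC\subseteq\mbS_n$.

For $\sigma\in\mbS_n$ define $y_\sigma\in\RR^n$ by
$y_\sigma(i)=2\sigma^{-1}(i)-n-1$. This vector has sum zero and squared norm
$n(n^2-1)/3$. Hence
\[
\rho(\sigma,\pi)=\frac{3\langle y_\sigma,y_\pi\rangle}{n(n^2-1)}
\]
is an inner product of unit vectors in a space of dimension $n-1$.
\end{notation}

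\begin{lemma}\label{lem:proj}
The kernel $\kappa=\binom n2-2\dk-\frac{n^2-1}3\rho$ is positive.
\end{lemma}

\begin{proof}
Define the antisymmetric matrix $\psi_\sigma$ by
\[
\sgn\big(\sigma^{-1}(i)-\sigma^{-1}(j)\big)
=\frac{y_\sigma(i)-y_\sigma(j)}n+\psi_\sigma(i,j).
\]
The left-hand side and the fraction both have sum $y_\sigma(i)$ over $j$. So
$\psi_\sigma$ has zero row sums, and
$\sum_{i<j}\psi_\sigma(i,j)(y(i)-y(j))=0$ for every $y\in\RR^n$. Moreover,
\[
\sum_{i<j}(y_\sigma(i)-y_\sigma(j))(y_\pi(i)-y_\pi(j))
=n\langle y_\sigma,y_\pi\rangle .
\]
Substituting in~\eqref{eq:sign} gives
$\kappa(\sigma,\pi)=\sum_{i<j}\psi_\sigma(i,j)\psi_\pi(i,j)$, which is a Gram
matrix.
\end{proof}

\begin{notation}
For $n\ge4$, let $p_0=1,p_1,p_2,\dots$ be the orthonormal polynomials, with
positive leading coefficients, for the probability measure on $[-1,1]$
proportional to $(1-x^2)^{(n-4)/2}\,dx$. These are the Gegenbauer polynomials of
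the unit sphere in $\RR^{n-1}$. For $k\ge1$ we denote the largest zero of $p_k$
by $\lambda_k$.
\end{notation}

We use the following standard facts; see~\cite{DGS,Sz}.
\begin{itemize}
\item[(G1)] We have $xp_i=\beta_{i+1}p_{i+1}+\beta_ip_{i-1}$, where the last term
is absent for $i=0$ and
\[
\beta_i=\sqrt{\frac{i(i+n-4)}{(2i+n-3)(2i+n-5)}}\qquad(i\ge1).
\]
Since the zeros interlace, $p_i(\lambda_k)>0$ for $i<k$.
\item[(G2)] The function $p_i(\langle y,y'\rangle)$ is positive semidefinite on
the unit sphere of $\RR^{n-1}$. The sum $\sum_{i<k}p_i(1)^2$ is the dimension of
the space of polynomial functions of degree less than $k$ on that sphere, and is
therefore at most $\binom{n+k-2}{k-1}$.
\item[(G3)] Each product $p_ip_j$ is a nonnegative linear combination of
$p_0,p_1,\dots$.
\end{itemize}

\begin{lemma}\label{lem:zero}
For $2\le k\le n-2$ we have $\lambda_k\ge\sqrt{(k-1)/(n+4k-9)}$.
\end{lemma}

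\begin{proof}
By (G1), $\lambda_k$ is the largest eigenvalue of the symmetric tridiagonal
matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{k-1}$.
Its last $2\times2$ principal submatrix shows that $\lambda_k\ge\beta_i$, where
$i=k-1$. We have
\[
(i+n-4)(n+4i-5)-(2i+n-3)(2i+n-5)=(i-1)(n-5)\ge0,
\]
because $i=1$ or $n\ge5$. Hence $\beta_i^2\ge i/(n+4i-5)$.
\end{proof}

Two permutations at distance $\frac12\binom n2$ can have $\rho$ bounded away from
zero, so we cannot simply apply a bound for spherical codes to the
vectors~$y_\sigma$. We start instead from the polynomial of Kabatiansky and
Levenshtein~\cite{KL}, which is a linear factor times a square. We evaluate the
square at $\rho$ and use the Kendall-$\tau$ distance in the linear factor.

\begin{proposition}\label{prop:lp}
Let $n\ge4$, $k\ge1$, and let $\mC\subseteq\mbS_n$ be a code with
$\dk(\mC)=d$. Then
\[
2d-\binom n2+\frac{n^2-1}3\lambda_k\le\frac{2d}{|\mC|}\binom{n+k-2}{k-1}.
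\]
\end{proposition}

\begin{proof}
Put $b=(n^2-1)/3$ and $\lambda=\lambda_k$, and let $\delta$ be the left-hand
side. We may assume that $\delta>0$. Let
\[
g(x)=\sum_{i<k}p_i(\lambda)p_i(x),\qquad g_0=\sum_{i<k}p_i(\lambda)^2 .
\]
The recurrence in (G1) gives the Christoffel--Darboux identity
$(x-\lambda)g(x)=\beta_kp_{k-1}(\lambda)p_k(x)$. By (G1) and (G2), both $g(\rho)$
and $(\rho-\lambda)g(\rho)$ are positive kernels. By Lemma~\ref{lem:proj}, so is
\[
F=\Big(\binom n2-2\dk-b\lambda\Big)g(\rho)^2
=b\,(\rho-\lambda)g(\rho)\cdot g(\rho)+\kappa\,g(\rho)^2 .
\]
The factor $\binom n2-2\dk-b\lambda$ equals $2d-\delta$ on the diagonal, and is
at most $-\delta$ on pairs of distinct codewords. Summing $F$ over
$\mC\times\mC$ therefore gives
\begin{equation}\label{eq:sumF}
\delta\sum_{\sigma,\pi\in\mC}g(\rho(\sigma,\pi))^2\le2d\,|\mC|\,g(1)^2 .
\end{equation}
By (G3), $g^2$ is a nonnegative combination of the $p_i$. By orthonormality, the
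coefficient of $p_0$ is $g_0$. Thus (G2) shows that the sum in~\eqref{eq:sumF} is
at least $g_0|\mC|^2$. On the other hand, the Cauchy--Schwarz inequality and (G2)
give $g(1)^2\le g_0\binom{n+k-2}{k-1}$. Substituting both estimates
in~\eqref{eq:sumF} proves the statement.
\end{proof}

Since $\lambda_1=0$, the case $k=1$ is the Plotkin-type bound. Choosing $k=n-t$
leads to the main result of this section.

\begin{theorem}\label{thm:upper}
Let $t\ge2$ and $n=t+k$ with $k\ge2$. Then
\begin{equation}\label{eq:upperk}
D(n,t)\le\frac{n^2-1}4-\frac{n^2-1}6\sqrt{\frac{k-1}{n+4k-9}} .
\end{equation}
Moreover, if a code $\mC\subseteq\mbS_n$ satisfies
\begin{equation}\label{eq:threshold}
\dk(\mC)>\frac{(t+1)(t+3)}4-\frac{(t+3)\sqrt{t+1}}6,
\end{equation}
then $|\mC|<n!/t!$.
\end{theorem}

\begin{proof}
Let $|\mC|\ge n!/t!$ and $d=\dk(\mC)$. For $2\le i\le n-3$ we have
\[
i(n-i)-(n-1+i)=(i-1)(n-i-2)-1\ge0 .
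\]
Since $k-1\le n-3$, it follows that
\[
\binom{n+k-2}{k-1}=\prod_{i=1}^{k-1}\frac{n-1+i}i
\le n\prod_{i=2}^{k-1}(n-i)=\frac1{n-1}\cdot\frac{n!}{t!}\le\frac{|\mC|}{n-1}.
\]
By~\eqref{eq:plotkin} we have $d\le(t+1)^2/4\le(n-1)^2/4$. Hence
Proposition~\ref{prop:lp} gives
\[
2d\le\binom n2+\frac{n-1}2-\frac{n^2-1}3\lambda_k
=\frac{n^2-1}2-\frac{n^2-1}3\lambda_k ,
\]
and~\eqref{eq:upperk} follows from Lemma~\ref{lem:zero}. For $k=2$ the right-hand
sides of~\eqref{eq:upperk} and~\eqref{eq:threshold} coincide. The second
statement follows, since $D(n,t)\le D(t+2,t)$ by~\eqref{eq:mono}.
\end{proof}

\begin{example}
The threshold in~\eqref{eq:threshold} is smaller than $\binom t2$ for $t\ge5$,
and smaller than $(t+1)^2/4$ for $t\ge4$. For $t=99$ and $n\ge101$, the theorem
of~\cite{JR} gives $D(n,t)\le4851$, the bound~\eqref{eq:plotkin} gives $2500$,
and Theorem~\ref{thm:upper} gives $2380$.
\end{example}

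Proposition~\ref{prop:lp} also shows that codes have polynomial size throughout a
window of width $O(n^{3/2})$ below half the diameter.

\begin{corollary}\label{cor:poly}
Fix $\gamma>0$ and an integer $k>1+36\gamma^2$. Every code $\mC\subseteq\mbS_n$
with $\dk(\mC)\ge n^2/4-\gamma n^{3/2}$ has $O(n^{k-1/2})$ codewords, where the
constant depends on $\gamma$ and $k$. In particular, $|\mC|=O(n^{3/2})$ if
$\gamma<1/6$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:zero}, the left-hand side in Proposition~\ref{prop:lp} is at
least $(\frac13\sqrt{k-1}-2\gamma-o(1))n^{3/2}$, and
$\frac13\sqrt{k-1}>2\gamma$. The right-hand side is $O(n^{k+1}/|\mC|)$.
\end{proof}

\begin{remark}
At distance $n^2/4-\gamma n^{3/2}$ the sphere-packing bound is at least
exponential in $n$, by the estimate for balls in (iii). The Plotkin-type bound
applies only after deleting about $2\gamma\sqrt n$ entries, and then gives
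$|\mC|\le n^{\Theta(\sqrt n)}$.
\end{remark}

\section{Existence and Optimality}\label{sec:exist}

We now construct codes that come close to Theorem~\ref{thm:upper}. The plan is to
map binary vectors to real vectors with uniformly distributed entries, preserving
inner products up to scale, and then to sort the entries.

The map uses the following matrix. Rotating two-level vectors with weights that
are powers of two is a device from the construction of orthogonal Latin
hypercubes~\cite{SL}. The sign pattern is that of the signed hypercube used
in~\cite{Hu}.

\begin{lemma}\label{lem:matrix}
For every $n\ge2$ there are a symmetric $n\times n$ matrix $R$ and integers
$0\le\ell_1,\dots,\ell_n\le\log_2n$ with the following properties.
\begin{itemize}
\item[(1)] Row $i$ has exactly $\ell_i$ nonzero entries, of absolute values
$2^{-1},\dots,2^{-\ell_i}$.
\item[(2)] The matrix $R^2$ is diagonal, with entries $(1-4^{-\ell_i})/3$.
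\item[(3)] We have $\sum_i2^{-\ell_i}\le1+\log_2n$.
\end{itemize}
\end{lemma}

\begin{proof}
Define matrices of order $2^\ell$ by $R_0=(0)$ and
\[
R_\ell=\begin{pmatrix}R_{\ell-1}&2^{-\ell}I\\2^{-\ell}I&-R_{\ell-1}\end{pmatrix}.
\]
By induction, $R_\ell^2=(4^{-1}+\dots+4^{-\ell})I$. Let $R$ be block diagonal,
with one block $R_\ell$ for each power $2^\ell$ in the binary expansion of $n$.
Then (1) and (2) hold, and each block contributes $1$ to the sum in (3).
\end{proof}

Next we relate the distance between two sorting permutations to the inner product
of the vectors being sorted.

\begin{notation}
Let $n\ge2$ and $L=\lceil\log_2n\rceil$. The \emph{intervals of level $p$} are
the $2^p$ equal half-open intervals that partition $[-1,1)$. For a signed measure
$\nu$ on $[-1,1)^2$ put
\[
\|\nu\|_{p,q}^2=\sum_{I,J}\nu(I\times J)^2,
\]
where $I$ has level $p$ and $J$ has level $q$. Let $\mu_0$ be the uniform
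probability measure on $[-1,1)^2$. Given $u,v\in[-1,1)^n$, let $\mu$ be the
measure with mass $1/n$ at each point $(u_i,v_i)$, and put
\[
\mE(u,v)=\sum_{p=0}^L\sum_{q=0}^L\|\mu-\mu_0\|_{p,q}^2 .
\]
If $u$ has distinct entries, then $\sigma_u\in\mbS_n$ is the permutation with
$u_{\sigma_u(1)}<\dots<u_{\sigma_u(n)}$.
\end{notation}

The next lemma is a deterministic form of Hoeffding's decomposition~\cite{Ho}.

\begin{lemma}\label{lem:sort}
If each of $u,v\in[-1,1)^n$ has distinct entries, then
\[
\Big|\dk(\sigma_u,\sigma_v)-\frac{n^2}4+\frac n2\langle u,v\rangle\Big|
\le\frac{n^2}4\,\mE(u,v)+2n .
\]
\end{lemma}

\begin{proof}
Put $\nu=\mu-\mu_0$ and
$T=n^{-2}\sum_{i,j\in[n]}\sgn(u_i-u_j)\sgn(v_i-v_j)$. By~\eqref{eq:sign} we have
$4\dk(\sigma_u,\sigma_v)=n^2-n-n^2T$. So it suffices to show that
\begin{equation}\label{eq:T}
\Big|T-\frac2n\langle u,v\rangle\Big|\le\mE(u,v)+\frac6n .
\end{equation}
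For $x\in[-1,1)$ let $\bar x$ be the midpoint of the interval of level $L$
containing $x$, so that $|x-\bar x|\le2^{-L}\le1/n$. Define the symmetric
function
\[
S\big((x,y),(x',y')\big)=\sgn(\bar x-\bar x')\sgn(\bar y-\bar y').
\]
Passing to midpoints changes a term of the sum defining $T$ only if
$\bar u_i=\bar u_j$ or $\bar v_i=\bar v_j$, and then by at most $1$. The
proportion of pairs $(i,j)$ with $\bar u_i=\bar u_j$ is
$\|\mu\|_{L,0}^2=2^{-L}+\|\nu\|_{L,0}^2$, and similarly for $v$. Hence
\begin{equation}\label{eq:T1}
\Big|T-\iint S\,d\mu\,d\mu\Big|\le\frac2n+\|\nu\|_{L,0}^2+\|\nu\|_{0,L}^2 .
\end{equation}
The integral of $S((x,y),\cdot)$ against $\mu_0$ is $\bar x\bar y$, and this
function has integral zero against $\mu_0$. Therefore
\begin{equation}\label{eq:T2}
\iint S\,d\mu\,d\mu=\frac2n\sum_i\bar u_i\bar v_i+\iint S\,d\nu\,d\nu .
\end{equation}
The first term on the right is within $4/n$ of $\frac2n\langle u,v\rangle$.

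To bound the second term, let $I^-$ and $I^+$ be the left and right halves of an
interval $I$. Then
\[
\sgn(\bar x-\bar x')=\sum_I\big(\mathbf 1_{I^+}(x)\mathbf 1_{I^-}(x')
-\mathbf 1_{I^-}(x)\mathbf 1_{I^+}(x')\big),
\]
where $I$ runs over the intervals of levels $0,\dots,L-1$. With $I$ and $J$ in
this range, we obtain
\[
\iint S\,d\nu\,d\nu=2\sum_{I,J}\big(\nu(I^+\times J^+)\nu(I^-\times J^-)
-\nu(I^+\times J^-)\nu(I^-\times J^+)\big).
\]
By the inequality $2|ab|\le a^2+b^2$, this has absolute value at most
$\sum_{p,q=1}^L\|\nu\|_{p,q}^2$. Together with~\eqref{eq:T1} and~\eqref{eq:T2},
this proves~\eqref{eq:T}.
\end{proof}

We can now convert an arbitrary family of binary vectors into permutations.

\begin{theorem}\label{thm:transfer}
Let $n,M\ge2$ and $x_1,\dots,x_M\in\{-1,1\}^n$. There exist
$\sigma_1,\dots,\sigma_M\in\mbS_n$ such that, for all $a\ne b$,
\[
\dk(\sigma_a,\sigma_b)=\frac{n^2}4-\frac n6\langle x_a,x_b\rangle
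+O\big(\langle x_a,x_b\rangle^2+n\log^4n\,\log(nM)\big).
\]
\end{theorem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:matrix}, and let $H$ be the diagonal matrix with
entries $2^{-\ell_i}$. Choose independently a uniformly random signed permutation
matrix $P$ and uniformly random vectors $\eta_1,\dots,\eta_M\in[-1,1)^n$. Each
vector $RPx_a+H\eta_a$ lies in $[-1,1)^n$ and almost surely has distinct entries.
Let $\sigma_a$ be the permutation that sorts it.

Fix $a\ne b$ and write
\[
\theta=\frac{\langle x_a,x_b\rangle}n,\quad X=Px_a,\quad Y=Px_b,\quad
u=RX+H\eta_a,\quad v=RY+H\eta_b .
\]
We have $|u_iv_i-(RX)_i(RY)_i|\le2^{1-\ell_i}$ for every $i$. Hence parts (2)
and~(3) of Lemma~\ref{lem:matrix} give, for every outcome,
\begin{equation}\label{eq:inner}
\langle u,v\rangle=\langle X,R^2Y\rangle+O(\log n)
=\tfrac13\langle x_a,x_b\rangle+O(\log n).
\end{equation}

It remains to bound $\mE(u,v)$. We first do so in the \emph{product model}, in
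which the pairs $(X_j,Y_j)$ are independent and take the value
$(s,s')\in\{-1,1\}^2$ with probability $(1+\theta ss')/4$. The vectors
$\eta_a,\eta_b$ and the formulas for $u,v$ are unchanged. Let $\bar\mu$ be the
expectation of $\mu$ in this model.

\medskip
\textbf{Claim 1.} For all $p,q\ge0$ we have
$\|\bar\mu-\mu_0\|_{p,q}^2\le\theta^2\,2^{-\max\{p,q\}}$.

\smallskip
\textit{Proof of Claim 1.} Let $\omega_i$ be the distribution of $(u_i,v_i)$. By
part (1) of Lemma~\ref{lem:matrix}, it is the distribution of
$\sum_{j\ge1}2^{-j}(s_j,s_j')$, where the $(s_j,s'_j)$ are independent pairs of
uniform signs, with correlation $\theta$ for $j\le\ell_i$ and $0$ for $j>\ell_i$.
Up to null sets, the rectangles of levels $(p,q)$ correspond to the values of
$s_1,\dots,s_p,s'_1,\dots,s'_q$. With $w=\min\{p,q,\ell_i\}$ we thus get
\[
\|\omega_i-\mu_0\|_{p,q}^2=\|\omega_i\|_{p,q}^2-2^{-p-q}
=2^{-p-q}\big((1+\theta^2)^w-1\big)\le2^{-p-q}\,2^w\theta^2,
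\]
where the last step uses $\theta^2\le1$. Since $\bar\mu$ is the average of the
$\omega_i$, the claim follows by convexity.

\medskip
\textbf{Claim 2.} For all $p,q\ge0$ and $\Lambda>0$, in the product model we have
\[
\|\mu-\bar\mu\|_{p,q}\le\frac{(L+1)(1+\sqrt\Lambda)}{\sqrt n}
\]
with probability at least $1-e^{-\Lambda}$.

\smallskip
\textit{Proof of Claim 2.} The $n$ variables $(X_j,Y_j,\eta_a(j),\eta_b(j))$ are
independent. Each point $(u_i,v_i)$ depends on at most $L+1$ of them. Since $R$
is symmetric, each of them affects at most $L+1$ points. Let $e_i$ be the
standard basis vector indexed by the rectangle of levels $(p,q)$ that contains
$(u_i,v_i)$, and put
\[
Z=n\|\mu-\bar\mu\|_{p,q}=\Big\|\sum_i(e_i-\EE e_i)\Big\|_2 .
\]
The expectation of $\langle e_i-\EE e_i,e_{i'}-\EE e_{i'}\rangle$ is at most $1$,
and it vanishes unless the two points share a variable. So
$\EE Z^2\le n(L+1)^2$ and $\EE Z\le(L+1)\sqrt n$.

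McDiarmid's inequality~\cite{Mc} states that a function of $n$ independent
variables, each of which can change its value by at most $c$, exceeds its mean by
$z$ or more with probability at most $\exp(-2z^2/(nc^2))$. It applies to $Z$ with
$c=\sqrt2(L+1)$. Taking $z=(L+1)\sqrt{n\Lambda}$ proves the claim.

\medskip
Let $\Lambda=\log\big(M^2(n+1)(L+1)^2\big)$, and note that
$\sum_{p,q\ge0}2^{-\max\{p,q\}}=6$. By the two claims and a union bound over
$0\le p,q\le L$, the inequality
\begin{equation}\label{eq:energy}
\mE(u,v)\le12\,\theta^2+\frac{2(L+1)^4(1+\sqrt\Lambda)^2}n
\end{equation}
fails in the product model with probability at most $1/(M^2(n+1))$.

In the actual construction, $(X,Y)$ is uniform among the pairs of sign vectors
with inner product $\theta n$, because the signed permutation matrices act
transitively on these pairs. This is the product model conditioned on
$\langle X,Y\rangle=\theta n$. The condition says that the binomial variable
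$|\{j:X_j=Y_j\}|$ equals its mean. That mean is an integer, hence a most likely
value, so the condition has probability at least $1/(n+1)$.
Thus~\eqref{eq:energy} fails in the actual construction with probability at most
$1/M^2$.

With positive probability, \eqref{eq:energy} therefore holds for all $\binom M2$
pairs. Since $\Lambda=O(\log(nM))$, the theorem follows from
Lemma~\ref{lem:sort}, \eqref{eq:inner} and~\eqref{eq:energy}.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $n>t\ge2$ and $2M\ge n!/t!$. Suppose that $x_1,\dots,x_M\in\{-1,1\}^n$
satisfy $|\langle x_a,x_b\rangle|\le h$ for all $a\ne b$. Then
\[
D(n,t)\ge\frac{n^2}4-\frac{nh}6-O\big(h^2+n\log^4n\,\log(nM)\big).
\]
\end{corollary}

\begin{proof}
Take the permutations of Theorem~\ref{thm:transfer} together with their reverses.
Reversing one of two permutations replaces their distance $d$ by $\binom n2-d$,
so all distances in this family of $2M$ permutations obey the stated bound. If
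the bound is positive, then the permutations are distinct. Otherwise there is
nothing to prove.
\end{proof}

Applying the corollary to three classical families of binary codes yields the
main result of this section.

\begin{theorem}\label{thm:main}
Let $t\ge2$.
\begin{itemize}
\item[(1)] If $t+1$ is a power of $2$, then $D(t+1,t)=t^2/4+O(t\log^5t)$.
\item[(2)] If $t+2$ is a power of $4$, then
\[
\max_{n\ge t+2}D(n,t)=D(t+2,t)=\frac{t^2}4-\frac{t^{3/2}}6+O(t\log^5t).
\]
\item[(3)] There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$
and $n=t+k$,
\[
c_1\sqrt k\;n^{3/2}\le\frac{n^2}4-D(n,t)
\le c_2\min\big\{k,\sqrt{k\log n}\big\}\,n^{3/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) The upper bound is~\eqref{eq:plotkin}. For the lower bound, apply
Corollary~\ref{cor:lower} with $h=0$ to the rows of a Hadamard matrix of order
$t+1$.

(2) The first equality follows from~\eqref{eq:mono}, and the upper bound from
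Theorem~\ref{thm:upper}. For the lower bound we may assume that $n=t+2\ge16$. The
Kerdock code of length $n$ is a binary code with $n^2$ words, closed under
complementation, whose nonzero Hamming distances are $(n\pm\sqrt n)/2$, $n/2$ and
$n$; see~\cite{Ke} and~\cite[Ch.~15]{MS}. Choose one word from each complementary
pair and write it as a sign vector. This gives $M=n^2/2$ vectors with
$h=\sqrt n$. Since $2M\ge n(n-1)=n!/t!$, Corollary~\ref{cor:lower} gives
$D(n,t)\ge n^2/4-n^{3/2}/6-O(n\log^5n)$.

(3) The first inequality follows from~\eqref{eq:upperk}, because $k-1\ge k/2$ and
$n+4k-9\le5n$. If $k\ge\log n$, then the second follows from~\eqref{eq:gv}.

Suppose that $k<\log n$, and let $M=n^k$. We juxtapose dual BCH codes. Split the
$n$ coordinates into blocks whose sizes are the powers $2^\ell$ in the binary
expansion of $n$. The blocks with $2^\ell<\sqrt n$ have total size less than
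$2\sqrt n$, and on them we set all entries of $x_1,\dots,x_M$ equal to $1$.

Identify each remaining block with $\mathbb F_{2^\ell}$. Over this field there
are $2^{2k\ell}\ge M$ polynomials of the form
$\sum_{j=1}^{2k}\alpha_jz^{2j-1}$. Choose distinct such polynomials
$f_1,\dots,f_M$, and give $x_a$ the entry $(-1)^{\mathrm{Tr}(f_a(z))}$ at $z$,
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Weil's
bound~\cite[Thm~5.38]{LN} states that
\[
\Big|\sum_{z\in\mathbb F_{2^\ell}}(-1)^{\mathrm{Tr}(f(z))}\Big|
\le(\deg f-1)\,2^{\ell/2}
\]
for every polynomial $f$ of odd degree. For $a\ne b$, the polynomial $f_a-f_b$
has odd degree less than $4k$. Summing over the blocks gives
$|\langle x_a,x_b\rangle|=O(k\sqrt n)$. By Corollary~\ref{cor:lower},
\[
\frac{n^2}4-D(n,t)=O\big(kn^{3/2}+k^2n+kn\log^5n\big)=O(kn^{3/2}).\qedhere
\]
\end{proof}

\begin{remark}
The constant $1/6$ marks a jump in the size of optimal codes. Consider codes of
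minimum distance at least $n^2/4-\gamma n^{3/2}$, with $\gamma>0$ fixed. If
$\gamma<1/6$, they have $O(n^{3/2})$ codewords by Corollary~\ref{cor:poly}. If
$\gamma>1/6$ and $n$ is a sufficiently large power of $4$, the proof of part (2)
gives such a code with $n^2$ codewords.
\end{remark}

\section{Conclusion}

For lengths $n\ge t+2$, the threshold $\binom t2$ in the theorem of Jany and
Ravagnani can be replaced by $t^2/4-t^{3/2}/6+O(t)$, and codes derived from
Kerdock codes match both terms for infinitely many $t$. For fixed $n-t\ge2$, the
best minimum distance of a code with $n!/t!$ codewords is
$n^2/4-\Theta(n^{3/2})$. The following questions remain open.

\begin{enumerate}
\item Does $D(t+2,t)=t^2/4-(1/6+o(1))\,t^{3/2}$ hold as $t\to\infty$ through all
integers? We have proved this only when $t+2$ is a power of $4$.
\item What is the correct dependence on $k$ in part (3) of
Theorem~\ref{thm:main}?
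\item The proof of Theorem~\ref{thm:transfer} is probabilistic. Are there
explicit codes with the parameters of part (2) of Theorem~\ref{thm:main}?
\end{enumerate}

\end{document}
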